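# Tight Approximation for Observer-Aware MDPs Without Tracking Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an agent in an Observer-Aware Markov Decision Process (OAMDP) loses by never looking at the observer's belief. We answer this question for patient agents in communicating domains with convex belief-dependent rewards. A stationary policy over domain states, computed with one linear program per type, loses at most $c\Delta+\epsilon$ per step, where $\Delta$ is the range of the domain reward. The constant is $c=\max_{x>0}x\int_x^\infty e^{-y}y^{-1}dy\approx0.2815$ under discounting and $c=1/e$ under a finite horizon. Both constants are optimal: improving them is NP-hard, even with one domain state and even if the policy may track the belief. For the total variation legibility reward, the same stationary policy is $\epsilon$-optimal. Finally, in the patient limit, everything gained by tracking the belief can also be gained with a clock.

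## 1 INTRODUCTION

An agent that works among people for a long time acquires a reputation. Consider a service robot in a hospital, whose staff gradually form a view of its priorities. The robot could settle on one routine that is efficient and leaves a good impression. It could also behave impeccably for a while and then cut corners, relying on the staff to revise their opinion slowly. The second plan appears to require a running estimate of what the staff believe.

OAMDPs [Miura and Zilberstein, 2021] model such situations by rewarding the agent for an observer's belief over its possible types. Miura et al. [2024] showed that the domain state and this belief are sufficient statistics, and they built approximation algorithms on a grid over beliefs. Carrying the belief is the main expense of these algorithms. At resolution $K$, the grid has $\binom{K+|\Theta|-1}{K}$ points, where $\Theta$ is the set of types. Moreover, their sufficient condition for an error bound fails as the discount factor approaches one.

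In this paper, we determine what this expense buys a patient agent. Our starting point is a feature of the model of Miura et al. [2024]: the reward is the *sum* of a domain term and a belief term. We show that the current belief reward plus the average past domain reward is essentially bounded by a number $g$ computable by linear programming (Proposition 1). Consequently, no policy earns much more than $g+c\Delta$ per step, however important the belief reward is (Proposition 2). The constant shrinks when the types have few distinct rewards, and it vanishes for legibility (Proposition 3). Whatever can be earned beyond $g$ can be earned by a fixed timetable (Proposition 4). We then give a polynomial-time algorithm whose stationary policy nearly attains $g$ (Proposition 5), and we prove that its worst-case loss cannot be improved efficiently (Proposition 6).

## 2 BACKGROUNDS AND NOTATIONS

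### 2.1 OBSERVER-AWARE MDPS

An OAMDP has finite sets of states $S$, actions $A$, and types $\Theta$, with $|\Theta|\ge2$. It also has a transition function $T$, an initial state distribution, and a prior $b_0$ over types. The observer assumes that type $\theta$ follows a stationary policy $\pi_\theta$, such as a Boltzmann policy. Let $\ell_\theta(s,a)=\ln\pi_\theta(s,a)$. Bayes' rule gives

$$b_t(\theta)\propto b_0(\theta)e^{L_t(\theta)},\qquad L_t(\theta)=\sum_{i<t}\ell_\theta(s_i,a_i).$$

The reward at time $t$ is $r_t+f(b_t)$, where $r_t=r(s_t,a_t)$. In the notation of Miura et al. [2024], $r=w_dR_d$ and $f=w_bR_b$. We write $G_t=\sum_{i<t}r_i$, and we write $u_\theta$ for the value of $f$ when the observer is certain of $\theta$.

Values are measured per step:

$$V_H^\pi=\sum_{t\ge0}\omega_t\,\mathbb E^\pi[r_t+f(b_t)],\qquad V_H^*=\sup_\pi V_H^\pi .$$

The supremum ranges over all history-dependent policies. We treat two objectives together.

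| Objective | Weights $\omega_t$ | Limit density $\omega(x)$ | Constant $c$ |
|---|---|---|---|
| Discounted, $H=1/(1-\gamma)$ | $(1-\gamma)\gamma^t$ | $e^{-x}$ | $\approx0.2815$ |
| Finite horizon $H$ | $[t<H]/H$ | $[x<1]$ | $1/e$ |

Here $[\cdot]$ is the Iverson bracket. In both cases $\omega_t$ is nonincreasing and at most $1/H$, and

$$c=\max_{x>0}\;x\int_x^\infty\frac{\omega(y)}{y}\,dy. \tag{1}$$

The maximizer $x_*$ is approximately $0.4348$ in the first case and $1/e$ in the second. Throughout, a *stationary* policy depends only on the domain state.

### 2.2 PATIENT OAMDPS

We make the following assumptions.

- **A1** The domain is communicating: every state can be reached from every other state.
- **A2** The policies $\pi_\theta$ are pairwise distinct, and they and $b_0$ have full support.
- **A3** $f$ is convex and Lipschitz.

A1 describes continuing tasks and excludes absorbing goals. A3 covers the total variation legibility reward $b(\theta^*)-1$, rewards for belief in a decoy type, and every other linear reward.

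After shifting $r$ and $f$ and scaling them by a common factor, we may assume that $r\in[0,\Delta]$ with $\Delta\le1$, that $f\in[0,1]$, and that $f$ is 1-Lipschitz in total variation. Convexity gives

$$f(b)\le\sum_\theta b(\theta)u_\theta. \tag{2}$$

Let $\mathcal O$ be the polytope of stationary occupancy measures [Puterman, 1994]. These are the distributions $\mu$ on $S\times A$ satisfying $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)T(s,a,s')$ for all $s'$. Let $\mu_\theta\in\mathcal O$ be the occupancy measure of $\pi_\theta$, which is unique and positive.

Our error terms use four quantities:

- $\kappa=\min_{\theta\ne\theta'}\langle\mu_\theta,\ell_\theta-\ell_{\theta'}\rangle$, which is positive because each term is an average of KL divergences, not all zero;
- $w=\max_{\theta,\theta'}\|\ell_\theta-\ell_{\theta'}\|_\infty$;
- $\Lambda=\ln(1/\min_\theta b_0(\theta))\ge\ln|\Theta|$;
- $D$, the maximum over $\theta$ of the diameter of $S$ when the edge $s\to s'$ has length $1/\sum_a\mu_\theta(s,a)T(s,a,s')$.

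**Definition.** Let $\Gamma=\max\{2,1/\kappa,w,\Lambda,D\}$. For $\epsilon\in(0,1)$, an OAMDP is *$\epsilon$-patient* if $H\ge C_0\Gamma^8/\epsilon^6$, where $C_0$ is a sufficiently large absolute constant.

We have not optimized these exponents. The role of $D$ is to control mixing.

**Lemma 1.** *Let $\mu\in\mathcal O$ satisfy $\mu\ge\eta\mu_\theta$ for some $\theta$ and $\eta>0$. The policy $\pi^\mu(s,a)\propto\mu(s,a)$ induces an irreducible chain with occupancy measure $\mu$, whose expected hitting times are at most $\Gamma/\eta$.*

*Proof.* See Appendix A. □

## 3 PROPERTIES OF PATIENT OAMDPS

In this section, we bound the value of arbitrary policies and identify the information needed to attain the optimum.

### 3.1 THE SUSTAINABLE VALUE

Define the *lag* of a type by $\lambda_t(\theta)=\max_{\theta'}L_t(\theta')-L_t(\theta)$. Bayes' rule gives

$$\sum_\theta b_t(\theta)L_t(\theta)=\mathrm{KL}(b_t\|b_0)+\ln\sum_\theta b_0(\theta)e^{L_t(\theta)}\ge\max_\theta L_t(\theta)-\Lambda .$$

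Hence, on every trajectory and for every $x>0$,

$$\sum_\theta b_t(\theta)\lambda_t(\theta)\le\Gamma,\qquad b_t(\{\theta:\lambda_t(\theta)\ge x\})\le\Gamma/x. \tag{3}$$

The best domain reward compatible with $\theta$ remaining a best explanation of the agent's behavior is

$$g_\theta=\max\{\langle\mu,r\rangle:\ \mu\in\mathcal O,\ \langle\mu,\ell_\theta-\ell_{\theta'}\rangle\ge0\text{ for all }\theta'\ne\theta\}. \tag{4}$$

The point $\mu_\theta$ satisfies these likelihood constraints with slack at least $\kappa$. We call

$$g=\max_\theta\,(u_\theta+g_\theta)$$

the *sustainable value*. Duality turns Equation 4 into a statement about trajectories.

**Lemma 2.** *For every policy and type $\theta$, there is a martingale $Z^\theta$, starting at $0$ and with increments bounded by $2\Gamma^3$, such that for all $t$,*

$$G_t\le tg_\theta+\Gamma\lambda_t(\theta)+2\Gamma^3+Z_t^\theta .$$

*Proof.* Write $Th(s,a)=\sum_{s'}T(s,a,s')h(s')$. By linear programming duality, there are $y\ge0$ and $h:S\to\mathbb R$ such that, for all $s,a$,

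$$r(s,a)+\sum_{\theta'\ne\theta}y_{\theta'}(\ell_\theta-\ell_{\theta'})(s,a)+Th(s,a)-h(s)\le g_\theta. \tag{5}$$

Averaging against $\mu_\theta$ gives $\kappa\|y\|_1\le1$, so $\|y\|_1\le\Gamma$. Therefore $Th(s,a)-h(s)\le1+\Gamma^2$.

Follow $\pi_\theta$ from $s$ until it reaches $s'$. Optional stopping and Lemma 1 give $h(s')-h(s)\le(1+\Gamma^2)\Gamma\le2\Gamma^3$. Now sum Equation 5 along a trajectory of the given policy, with $Z_t^\theta=\sum_{i<t}(h(s_{i+1})-Th(s_i,a_i))$. □

**Proposition 1.** *For every policy and every $t\ge1$,*

$$\mathbb E\big[f(b_t)+G_t/t\big]\le g+4\Gamma^4/\sqrt t .$$

*Proof.* By Equation 2, $f(b_t)\le g-\sum_\theta b_t(\theta)g_\theta$. Average Lemma 2 with weights $b_t(\theta)$ and apply Equation 3 to obtain

$$f(b_t)+\frac{G_t}{t}\le g+\frac{\Gamma^2+2\Gamma^3+\max_\theta Z_t^\theta}{t}.$$

The sub-Gaussian maximal inequality gives $\mathbb E\max_\theta Z^\theta_t\le2\Gamma^3\sqrt{2t\ln|\Theta|}\le2\Gamma^4\sqrt t$. □

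### 3.2 THE GAIN FROM CHANGING BEHAVIOR

By Proposition 1, an agent exceeds $g$ only to the extent that its current domain reward exceeds its own past average. This excess has a universal bound.

**Proposition 2.** *$V_H^*\le g+c\Delta+13\Gamma^4/\sqrt H$.*

*Proof.* We have $f(b_0)\le g$ and $\sum_{t\ge1}\omega_t/\sqrt t\le3/\sqrt H$. Thus Proposition 1 gives

$$V_H^\pi\le g+\frac{12\Gamma^4}{\sqrt H}+\sum_{i\ge0}\alpha_i\,\mathbb E r_i,\qquad \alpha_i=\omega_i-\sum_{t>i}\frac{\omega_t}{t}.$$

Under discounting, $\alpha_i/\omega_i=1-\sum_{j\ge1}\gamma^j/(i+j)$. Under a finite horizon, $\alpha_i/\omega_i=1-\sum_{i<t<H}1/t$ for $i<H$, and $\alpha_i=0$ afterward. Both ratios increase with $i$.

Let $j$ be the first index with $\alpha_j\ge0$. Since $\mathbb Er_i\in[0,\Delta]$, the last sum is at most

$$\Delta\sum_{i\ge j}\alpha_i=\Delta\Big(\omega_j+j\sum_{t>j}\frac{\omega_t}{t}\Big).$$

The first term in parentheses is at most $1/H$. The second vanishes if $j=0$. Otherwise, under a finite horizon it is at most $(j/H)\ln(H/j)\le c$. Under discounting, put $\nu=-\ln\gamma\ge1-\gamma$. The term is then at most $\nu j\int_{\nu j}^\infty e^{-y}y^{-1}dy\le c$. □

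The constant improves when the agent distinguishes only a few grades of reputation.

**Proposition 3.** *Suppose the numbers $u_\theta$ take at most $k$ distinct values, where $k\ge2$. For both objectives,*

$$V_H^*\le g+e_k\Delta+O(k\Gamma^4/\sqrt H),\qquad e_k=\Big(1-\frac1{k-1}\Big)^{k-1}.$$

*Proof.* See Appendix A. □

Here $e_2=0$, $e_3=1/4$, and $e_k$ increases to $1/e$. The legibility reward has $k=2$ for any number of types. The next example shows that these bounds are tight.

**Example 1.** There is one state and there are two actions: *harvest*, with reward 1, and *invest*, with reward 0. Type $j\in\{1,\dots,m\}$ harvests with probability $p_j=j/(m+1)$. The reward $f$ is linear, with $u_j=1-p_j$.

Let $d=2/(m+1)$ and $\rho_t=G_t/t$. The derivative of $p\mapsto\rho\ln p+(1-\rho)\ln(1-p)$ is $(\rho-p)/(p(1-p))$. Comparing $p_j$ with its neighbor in the direction of $\rho_t$ therefore gives

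$$|p_j-\rho_t|>d\ \Longrightarrow\ \lambda_t(j)\ge td^2. \tag{6}$$

The same comparison gives $g_j\le p_j+d$, so $g\le1+d$. A stationary policy has $\mathbb Er_t=\mathbb EG_t/t$. By Proposition 1, its value is at most $1+d+o(1)$, uniformly over stationary policies as $H\to\infty$.

Now invest for $t_*=\lceil x_*H\rceil$ steps and harvest afterward. Equations 3 and 6 give $f(b_t)\ge1-\rho_t-d-\Gamma/(td^2)$. The quantity $r_t+1-\rho_t$ equals $1$ before $t_*$ and $1+t_*/t$ from then on. By Equation 1, the value is at least $1+c-d-o(1)$. Letting $m\to\infty$ shows that $c$ is tight.

For $k\ge3$ and a finite horizon, set $q=(k-2)/(k-1)$. Redefine $u_j$ by rounding $1-p_j+d$ down to the set $\{1,q,\dots,q^{k-2},0\}$. Then $g\le1+2d$. Investing until time $\lceil q^{k-2}H\rceil$ and then harvesting earns at least

$$1+(k-2)(1-q)q^{k-2}-o(1)=1+e_k-o(1).$$

So $e_k$ is tight for finite horizons.

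### 3.3 A CLOCK IN PLACE OF THE BELIEF

The better policy in Example 1 consults the time but never the belief. Such policies always suffice in the limit.

**Proposition 4.** *Fix everything except $H$. Then $V_H^*$ converges as $H\to\infty$. For every $\epsilon>0$, there are finitely many stationary policies and switching points $x_1<x_2<\dots$ such that switching policies at the times $\lceil x_iH\rceil$ is $\epsilon$-optimal for all large $H$.*

*Proof.* See Appendix A. □

Convexity cannot be dropped from this result. An agent that wants to keep the observer undecided can need the belief.

**Example 2.** States are drawn independently and uniformly from $\{1,2\}$. There are two actions and two equally likely types. In state $i$, one type uses the action probabilities $(2^i,1)/(2^i+1)$, and the other uses their reverse. Let $r=0$ and $f(b)=\min_\theta b(\theta)$.

In state $i$, the agent moves the log-odds by $\pm i\ln2$. Always moving them in the direction of zero earns at least $1/5$ per step. Under a policy depending only on the state and the time, the increments are independent and bounded, with variance at least $(\ln2)^2/4$. The Berry–Esseen theorem then gives $\mathbb Ef(b_t)\to0$, uniformly over such policies.

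## 4 APPROXIMATION ALGORITHM

Algorithm 1 chooses the most profitable type to resemble. A solution of Equation 4 may leave that type tied with others. The algorithm breaks these ties by mixing in a small amount of the type's own behavior.

**Algorithm 1** Type-LP

```
1: function TYPE-LP(ε)
2:     for all θ ∈ Θ do
3:         solve Equation 4 for g_θ and a maximizer μ*_θ
4:     end for
5:     θ ← argmax_θ (u_θ + g_θ)
6:     μ ← (1 − ε/3) μ*_θ + (ε/3) μ_θ
7:     return π^μ
8: end function
```

### Theoretical Guarantees

**Proposition 5.** *Type-LP runs in time polynomial in the input length and $\log(1/\epsilon)$. On an $\epsilon$-patient OAMDP, its stationary policy $\pi$ satisfies*

$$V_H^\pi\ \ge\ g-2\epsilon/3\ \ge\ V_H^*-c\Delta-\epsilon .$$

*If the $u_\theta$ take at most $k\ge2$ values, its loss is also at most $e_k\Delta+k\epsilon/2$. In particular, $\pi$ is $\epsilon$-optimal for the total variation legibility reward.*

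*Proof.* See Appendix A. □

**Relationship to Grid-VI and Grid-RTDP** Miura et al. [2024] bound the grid error when the value function is Lipschitz. They establish this property when $\gamma L_p<1$, where $L_p$ is the Lipschitz constant of the belief update. Differentiating the update at a vertex of the simplex gives $L_p\ge e^w>1$. Their condition therefore covers short horizons, whereas ours covers long ones.

Type-LP uses no grid. Its linear programs involve neither $H$ nor $b_0$, which is useful because an agent can only guess the observer's prior. The required horizon does depend on $\Gamma$, which can be large when types are nearly identical or their chains mix slowly.

## 5 HARDNESS OF APPROXIMATION

Example 1 limits only stationary policies. We now show that efficient algorithms of any kind face the same constant. We use the following consequence of the PCP theorem and parallel repetition.

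**Theorem 1** (Raz [1998]; see Arora and Barak [2009, Chapter 22]). *There is $\alpha>0$ such that the following holds for infinitely many integers $W$. Consider $n$ variables with values in $\{1,\dots,W\}$ and $m$ binary constraints forming a regular bipartite graph. It is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies at most $W^{-\alpha}m$ constraints.*

**Proposition 6.** *For either objective and every $\epsilon>0$, it is NP-hard to distinguish*

$$V_H^*\ge1+c-\epsilon\qquad\text{from}\qquad V_H^*\le1+\epsilon,$$

*provided $\epsilon<c/2$. This holds for $\epsilon$-patient OAMDPs with one state, $r\in\{0,1\}$, linear $f\in[0,1]$, and $H$ polynomial in the input length. The reduction remains valid for every larger $H$.*

Suppose a polynomial-time algorithm returned efficiently executable policies, of any form, with loss at most $c'\Delta$ for some $c'<c$. Simulating its policy would distinguish the two cases for small $\epsilon$, giving $\mathrm{NP}\subseteq\mathrm{BPP}$.

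The reduction extends Example 1. While investing, the agent displays an assignment. While it harvests, the observer's belief sweeps through the values $p_j$, and each value checks one constraint.

*Proof.* Fix $\delta>0$ sufficiently small in terms of $\epsilon$. Constants in $O(\delta)$ are absolute. Choose $W\ge2$ in Theorem 1 so large that

$$B^2W^{-\alpha}\le\delta,\qquad\text{where }B=4\ln(1+W)/\delta^4 .$$

Repeat all constraints equally often so that $d=2/(m+1)\le\delta$.

**Construction.** The actions are *harvest*, with reward 1, and the $nW$ *labels* $z=(\text{variable},\text{value})$, with reward 0. A type is a pair $(j,F)$, where $j\in\{1,\dots,m\}$ and $F$ is a set of one or two labels. Its policy is

$$\pi_{j,F}(\text{harvest})=p_j,\qquad\pi_{j,F}(z)=(1-p_j)\frac{1+W[z\in F]}{W(n+|F|)} .$$

A type is *good* if $F$ assigns satisfying values to the two variables of constraint $j$, and *bad* otherwise. Good types have $u=1-p_j$ and bad types have $u=0$. Before normalization, each bad type has prior weight 1, and each good type has prior weight $\lceil|\Theta|(1+W)^2/\delta\rceil$.

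A1–A3 hold. The types are distinct distributions with polynomially bounded denominators, so Pinsker's inequality gives $\Gamma\le\mathrm{poly}(n,m)$. Every requirement below that $H$ be large is met by a polynomial in $n$ and $m$.

Let $N_t(z)$ count the plays of $z$ before time $t$, and let $I_t=t-G_t$. Direct calculation gives

$$L_t(j,\{z,z'\})-L_t(j,\{z'\})=\ln(1+W)\,\big(N_t(z)-\varphi I_t\big), \tag{7}$$

where

$$\varphi=\frac{\ln\frac{n+2}{n+1}}{\ln(1+W)}\in\Big[\frac1{2n\ln(1+W)},\frac1n\Big].$$

Equation 6 still holds, by comparing types with the same $F$. Call the times $\delta H\le t<H/\delta$ the *window*. The remaining times have total weight $O(\delta)$. By Equation 3, for large $H$ and all $t$ in the window,

$$b_t(\{(j,F):|p_j-\rho_t|>d\})\le\delta. \tag{8}$$

**Satisfiable instances.** Cycle through the $n$ labels of a satisfying assignment until time $t_*=\lceil x_*H\rceil$, and then harvest. At all times, the counts of these labels differ by at most one and are at least $I_t/n-1$. All other counts are zero.

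Let $F_j$ be the pair of labels that the assignment gives to constraint $j$. Since $\varphi\le1/n$, every $F$ satisfies

$$L_t(j,F)\le L_t(j,F_j)+2\ln(1+W).$$

The type $(j,F_j)$ is good, so the prior keeps the total belief in bad types at most $\delta$. With Equation 8, this gives $f(b_t)\ge1-\rho_t-O(\delta)$ throughout the window. As in Example 1, the value is at least $1+c-O(\delta)$.

**Unsatisfiable instances.** Suppose every assignment satisfies at most $W^{-\alpha}m$ constraints. Since there is one state, it suffices to bound the reward of an arbitrary action sequence.

Call a label $z$ *listed* if $N_t(z)\ge\varphi\delta^2H/2$ at the last time of the window. There are at most $2/(\varphi\delta^3)\le\delta Bn$ listed labels. Call constraint $j$ *covered* if some good type $(j,F)$ has both of its labels listed.

At most $\delta n$ variables have more than $B$ listed labels. By regularity, they meet at most $2\delta m$ constraints. Give each other variable a uniformly random listed label, if it has one. Each remaining covered constraint is then satisfied with probability at least $B^{-2}$. Hence at most $(2\delta+B^2W^{-\alpha})m\le3\delta m$ constraints are covered.

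Let $\chi:[0,1]\to[0,1]$ be a $(1/d)$-Lipschitz function that equals 1 within distance $d$ of $\{p_j:j\text{ covered}\}$ and vanishes beyond distance $2d$. Its integral $\Phi(\rho)=\int_0^\rho\chi$ satisfies $0\le\Phi\le4d\cdot3\delta m\le24\delta$.

We claim that, throughout the window,

$$f(b_t)\le\chi(\rho_t)(1-\rho_t)+O(\delta). \tag{9}$$

Equation 8 gives $f(b_t)\le1-\rho_t+O(\delta)$, which suffices if $\chi(\rho_t)=1$ or $1-\rho_t\le\delta$. Otherwise $I_t\ge\delta^2H$, and every $j$ with $|p_j-\rho_t|\le d$ is uncovered. Every good type with such a $j$ contains an unlisted label. By Equation 7, its lag is at least $\varphi\delta^2H/2$. Equations 3 and 8 then give $f(b_t)=O(\delta)$ for large $H$, proving the claim.

We have $r_t-1\le\chi(\rho_t)(r_t-1)$ and $r_t-\rho_t=(t+1)(\rho_{t+1}-\rho_t)$. Thus Equation 9 yields

$$\begin{aligned}
r_t+f(b_t)-1&\le\chi(\rho_t)(r_t-\rho_t)+O(\delta)\\
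&\le(t+1)\big(\Phi(\rho_{t+1})-\Phi(\rho_t)\big)+\frac1{d(t+1)}+O(\delta)\\
&\le(t+1)\Phi(\rho_{t+1})-t\,\Phi(\rho_t)+O(\delta).
\end{aligned}$$

The telescoping terms, summed from the start of the window through time $t$, total at most $24\delta(t+1)$. The weights are nonincreasing and sum to at most one, so summation by parts bounds the weighted sum of these terms by $24\delta$. The sequence therefore earns at most $1+O(\delta)$. □

The hard instances can be viewed as having Boltzmann observers. With one state, any positive $\pi_\theta$ is the Boltzmann policy with rationality parameter $\beta>0$ for the reward $\beta^{-1}\ln\pi_\theta$.

## 6 RELATED WORK

Miura and Zilberstein [2021] introduced OAMDPs and proved PSPACE-hardness using discontinuous rewards. The algorithms of Miura et al. [2024] and the extension to partial observability by Lepers et al. [2025] plan over beliefs. We know of no earlier bound on the loss from discarding the belief in this model.

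The closest technical work concerns play against mean-based learners [Braverman et al., 2018]. A Bayesian observer runs multiplicative weights on log-likelihoods, and its concentration on the best-fitting types is classical [Berk, 1966]. From this viewpoint, $g$ is a Stackelberg value, and solving one linear program per response is the method of Conitzer and Sandholm [2006].

For repeated matrix games, Deng et al. [2019] showed that the Stackelberg value can be approached by breaking ties. They also showed that it cannot be exceeded against two learner actions but can be against three, and that optimal play reduces to a control problem. Proposition 4 and the attainability of $g$ adapt their ideas to Markov dynamics. The policy in Example 1 has the shape of the free-fall contracts of Guruganesh et al. [2024].

Assos et al. [2025] proved that optimizing against multiplicative weights is NP-hard to within a small constant per round, for general payoffs. Overman [2026] and Su and Vlatakis-Gkaragkounis [2026] give further hardness results. Our main contributions are the sharp constants for additive rewards (Propositions 2 and 3) and a hardness result that exactly meets an algorithm (Proposition 6). The reduction uses the standard list-decoding argument for label cover. The maximization in Equation 1 also appears in the classical and discounted secretary problems [Rasmussen and Pliska, 1975].

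## 7 CONCLUSION

For patient agents in communicating OAMDPs with convex belief rewards, tracking the observer's belief is asymptotically worth no more than a clock (Proposition 4). Its worst-case advantage over a stationary policy is a fraction $c$ of the range of the domain reward: about $0.2815$ with discounting and $1/e$ with a finite horizon (Proposition 2 and Example 1). For total variation legibility, the advantage vanishes (Proposition 3). Linear programming achieves these guarantees (Proposition 5), and improving the constant $c$ is NP-hard (Proposition 6). Our guarantees do not cover absorbing goals or concave rewards such as entropy. For concave rewards, Example 2 shows that feedback from the belief can be essential.

## A PROOFS

### Proof of Lemma 1

The policy $\pi^\mu$ has full support, so its chain is irreducible by A1. The flow equations show that its occupancy measure is $\mu$.

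For $s\ne s'$, let $Q(s,s')=\sum_a\mu(s,a)T(s,a,s')$, and suppose this is positive. By Kac's formula, the mean time between consecutive traversals of $s\to s'$ is $1/Q(s,s')$. This interval includes a trip from $s$ to $s'$. Thus the expected hitting time from $s$ to $s'$ is at most $1/Q(s,s')$, which is at most $1/\eta$ times the edge length defined by $\mu_\theta$. Summing along a shortest path gives $D/\eta$. □

### Proof of Proposition 3

First consider a finite horizon $H$. Since $e_k$ is increasing, we may let $v_1>\dots>v_k$ be exactly the distinct values of $u$. If there is only one value, the argument below gives gain zero.

Let $\bar g=\max_{\mu\in\mathcal O}\langle\mu,r\rangle$. Its maximizer is feasible in Equation 4 for some type, so

$$v_k\le g-\bar g. \tag{10}$$

The proof of Lemma 2 with $y=0$ gives a martingale $\bar Z$, with the same increment bound, such that

$$G_H-G_t\le(H-t)\bar g+2\Gamma^3+\bar Z_H-\bar Z_t .$$

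Let $Z^*$ be the largest absolute value of $\bar Z$ or any $Z^\theta$ up to time $H$. Put $\xi=\Gamma^2\sqrt H+2\Gamma^3+2Z^*$. The maximal Azuma inequality and a union bound give $\mathbb E\xi=O(\Gamma^4\sqrt H)$.

Fix a trajectory, and define $Y_t=t\bar g-G_t$ and $J=Y_H+\xi$. Then $Y_t\le\min\{\Delta t,J\}$ for all $t\le H$. Taking $t=0$ shows that $J\ge0$.

Call $\theta$ *plausible* at time $t$ if $\lambda_t(\theta)\le\Gamma\sqrt H$. Let $\sigma_j$ be the last time in $\{0,\dots,H\}$ at which a type with $u_\theta\ge v_j$ is plausible. With $\sigma_0=0$, we have $\sigma_0\le\sigma_1\le\dots\le\sigma_k=H$. Equations 2 and 3 give

$$f(b_t)\le v_j+1/\sqrt H\qquad\text{for }\sigma_{j-1}<t\le\sigma_j .$$

If $\sigma_j>0$, apply Lemma 2 at time $\sigma_j$ to a plausible type with $u_\theta\ge v_j$. Since $g_\theta\le g-v_j$, we get

$$v_j\le g-\bar g+(Y_{\sigma_j}+\xi)/\sigma_j. \tag{11}$$

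Let $q_j=\sigma_{j-1}/\sigma_j$, with $q_j=1$ if $\sigma_j=0$. Use Equation 11 for $j<k$, Equation 10 for $j=k$, and $G_H=H\bar g-J+\xi$. The total reward is then at most $Hg+\Psi(J)+k\xi+\sqrt H+1$, where

$$\Psi(J)=-J+\sum_{j=1}^{k-1}\min\{\Delta\sigma_j,J\}(1-q_j).$$

The function $\Psi$ is piecewise linear, vanishes at zero, and eventually decreases. So its maximum is zero or occurs at a breakpoint $\Delta\sigma_p$ with $1\le p<k$. At such a point,

$$\Psi(\Delta\sigma_p)=\Delta\sigma_p\sum_{p<j<k}(1-q_j)\le\Delta H\prod_{p<j<k}q_j\sum_{p<j<k}(1-q_j).$$

Let $l\le k-2$ be the number of these indices. If $l=0$, the expression is zero. Otherwise, the AM–GM inequality bounds it by

$$\Delta H\max_{q\in[0,1]}lq^l(1-q)=\Delta H\Big(\frac l{l+1}\Big)^{l+1}\le\Delta He_k .$$

Taking expectations proves the finite-horizon claim.

A policy's discounted value is the convex combination of its finite-horizon values, with weight $n(\omega_{n-1}-\omega_n)$ on horizon $n$. The discounted claim follows because

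$$\sum_{n\ge1}\sqrt n\,(\omega_{n-1}-\omega_n)\le\sum_{t\ge0}\frac{\omega_t}{\sqrt{t+1}}=O(1/\sqrt H).\qquad\square$$

### Proof of Proposition 4

Let $v=\limsup_HV_H^*$ and fix $\epsilon>0$. Take $\bar x=1$ for a finite horizon. Under discounting, take $\bar x>0$ with $e^{-\bar x}\le\epsilon$. We construct a timetable whose value is at least $v-5\epsilon-o(1)$, which proves both claims.

**A limiting path.** Let $N_t(s,a)$ count state-action pairs before time $t$. Each flow imbalance

$$\sum_aN_t(s',a)-\sum_{s,a}N_t(s,a)T(s,a,s')$$

is within one of a martingale with increments bounded by one. Uniformly over policies, with probability $1-o(1)$ all imbalances stay below $H^{2/3}$ in absolute value until time $\bar xH$. Rewards lie in $[0,2]$. So along some sequence $H\to\infty$, there are trajectories with this property whose weighted reward until $\bar xH$ is at least $v-3\epsilon$.

By the Arzelà–Ascoli theorem, along a subsequence $N_{\lfloor xH\rfloor}/H$ converges uniformly to a Lipschitz path $X(x)$. All chord slopes of $X$ lie in $\mathcal O$.

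Say that $\theta$ *leads* at $x$ if it maximizes $\langle X(x),\ell_\theta\rangle$. Let $\bar u(x)$ be the largest $u_\theta$ among the leaders. By Equation 3, the belief in nonleaders at time $\lfloor xH\rfloor$ tends to zero. The domain reward converges by summation by parts. Equation 2 and the reverse Fatou lemma therefore give

$$\int_0^{\bar x}\omega(x)\big(\langle X'(x),r\rangle+\bar u(x)\big)\,dx\ge v-3\epsilon .$$

**Finitely many pieces.** Divide $(0,\bar x)$ into finitely many open intervals on which $\omega$ varies by at most $\epsilon/\bar x$. In each interval, choose a type with the largest $u_\theta$ among those that lead somewhere in it. Assign to this type the piece between the infimum and supremum of its leading times in the interval. By continuity, it leads at both endpoints. Repeat on the remaining open intervals. Each has fewer leading types, so the process terminates.

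After discarding single points, we have consecutive pieces $J_1,\dots,J_n$ with types $\theta_i$, where $u_{\theta_i}\ge\bar u$ in the interior of $J_i$. Replace $X$ on $J_i$ by its chord, with slope $\mu_i\in\mathcal O$. Leading is a linear condition on $X$, so $\theta_i$ leads along the whole chord. The weighted domain reward changes by at most $\epsilon$ in total. Hence

$$\sum_i\big(\langle\mu_i,r\rangle+u_{\theta_i}\big)\int_{J_i}\omega\ \ge\ v-4\epsilon .$$

**Breaking ties.** Choose positive $\eta_n,\dots,\eta_1,\eta_0$, in that order, such that for every $i\ge1$,

$$\eta_i/\Gamma>\Gamma(\eta_1+\dots+\eta_{i-1})+2\Gamma\eta_0\bar x. \tag{12}$$

Their sum can be made arbitrarily small. For $i=1,\dots,n$, follow $\pi_{\theta_i}$ for $\eta_iH$ steps. Then follow $\pi^\mu$, with $\mu=(1-\eta_0)\mu_i+\eta_0\mu_{\theta_i}$, for $|J_i|H$ steps. Switching times are rounded up, and the last policy continues forever.

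All these chains are irreducible. By the ergodic theorem, the rescaled counts converge uniformly in probability to the corresponding polygonal path. During piece $i$, the limiting log-likelihood advantage of $\theta_i$ over every other type is at least the difference between the two sides of Equation 12. Thus $f(b_t)\to u_{\theta_i}$ in probability on that piece.

Rewards are nonnegative, and for sufficiently small $\eta_0,\dots,\eta_n$ the delays and the mixing cost at most $\epsilon$. The timetable therefore earns at least $v-5\epsilon-o(1)$. □

### Proof of Proposition 5

Let $\eta=\epsilon/3$, and let $\theta$ and $\mu$ be the algorithm's choices. For a function $\phi$ on $S\times A$, let $h(s)$ be the expected sum of $\phi-\langle\mu,\phi\rangle$ under $\pi^\mu$, from $s$ until a fixed reference state is reached. This function solves the Poisson equation, and Lemma 1 gives $\|h\|_\infty\le2\|\phi\|_\infty\Gamma/\eta$. Consequently,

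$$\sum_{i<t}\phi(s_i,a_i)\ge t\langle\mu,\phi\rangle-4\|\phi\|_\infty\Gamma/\eta+Z_t, \tag{13}$$

where $Z$ is a martingale starting at zero, with increments bounded by $5\|\phi\|_\infty\Gamma/\eta$.

First take $\phi=r$. Then $\mathbb EG_t\ge t(g_\theta-\eta)-4\Gamma/\eta$. Summation by parts shows that the weighted domain reward is at least $g_\theta-\eta-4\Gamma/(\eta H)$.

Next take $\phi=\ell_\theta-\ell_{\theta'}$ for $\theta'\ne\theta$. Here $\langle\mu,\phi\rangle\ge\eta/\Gamma$ and $\|\phi\|_\infty\le\Gamma$. Apply Azuma's inequality to Equation 13 and take a union bound over types. Except with probability $\exp(\Gamma-t\eta^4/(200\Gamma^6))$, every type other than $\theta$ has lag at least $t\eta/(2\Gamma)-4\Gamma^2/\eta$.

For $t\ge t_0=\lceil600\Gamma^7/\eta^5\rceil$, this probability is at most $\eta/4$ and this lag is at least $4\Gamma/\eta$. Equation 3 and Lipschitz continuity then give $\mathbb Ef(b_t)\ge u_\theta-\eta/2$. On an $\epsilon$-patient instance, we conclude that

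$$V_H^\pi\ge g-\frac{3\eta}2-\frac{t_0+4\Gamma/\eta}{H}\ge g-2\eta .$$

For sufficiently large $C_0$, the error terms in Propositions 2 and 3 are at most $\epsilon/3$ and $k\epsilon/6$, respectively. This proves the performance bounds.

It remains to handle the logarithms in Equation 4 when $T$, $\pi_\theta$, $b_0$, $r$, and $u$ are rational. Approximate each logarithm within $\zeta\le\eta/(8\Gamma)$, and relax each likelihood constraint by $2\zeta$. The computed optimal values are at least $g_\theta$. The computed solutions violate the true constraints by at most $4\zeta$. After mixing, the drift in favor of the selected type is still at least $\eta/(2\Gamma)$, so the argument above holds with a larger $C_0$. Cramer's rule and Pinsker's inequality bound $\log\Gamma$ by a polynomial in the input length. The algorithm thus solves $|\Theta|$ linear programs of polynomial bit size. □
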